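# Almost-Linear Time Approximation of Quantitative Objectives in Markov Decision Processes with Constant Pathwidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hitting probabilities, discounted sums and mean payoffs of a Markov chain of constant treewidth can be computed with linearly many arithmetic operations, whatever its transition probabilities are. No comparable bound was known for Markov Decision Processes (MDPs). Strategy iteration pays for an uncontrolled number of refinements. Interior-point methods pay for the logarithm of a condition number, which can be linear in the number of states even on a path.

In this work, we remove both dependencies for MDPs of constant *pathwidth*. For every fixed pathwidth and every $\gamma>0$, we approximate all three objectives at all $n$ vertices with an expected number of $O(n^{1+\gamma})+\tilde O(n\log(1/\varepsilon))$ unit-cost real operations. The bound is independent of the probabilities, the rewards and the discount factor. The error $\varepsilon$ is relative for hitting probabilities and for discounted sums of nonnegative rewards. In the remaining cases it is additive, after the usual normalization.

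## 1 Introduction

*Markov Decision Processes.* MDPs model systems that combine random behavior with choice. Their quantitative analysis asks for the best achievable probability of hitting a target, expected discounted sum of rewards, or long-run average reward [2].

*Analysis Algorithms.* Value iteration can need exponentially many steps to reach constant accuracy [16], and strategy iteration can need exponentially many refinements [12, 17]. Linear programming has recently been shown to be strongly polynomial, but with a large exponent. See [7] for an account of OpenAI's algorithm and [18] for a bound of degree 50.

*Treewidth and Pathwidth.* Treewidth measures how closely a graph resembles a tree, and pathwidth how closely it resembles a path. Control-flow graphs of structured programs have pathwidth bounded in terms of their nesting depth [8]. A finite queue with a constant number of control states also has constant pathwidth.

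Asadi et al. [1] solve Markov chains of constant treewidth with $O(n)$ operations. For MDPs they obtain $O(\kappa\cdot n)$, where $\kappa$ is the number of strategy refinements. This leaves open whether small width makes MDPs nearly as easy as Markov chains.

*Our Contributions.* We give a positive answer for approximation in constant pathwidth. For every fixed pathwidth and $\gamma>0$, an expected number of
$$O(n^{1+\gamma})+\tilde O(n\log(1/\varepsilon))$$
unit-cost real operations suffices to compute the following at every vertex:

1. the hitting probability, with relative error $\varepsilon$;
2. the discounted sum for any discount factor $\lambda$, with relative error $\varepsilon$ for nonnegative rewards, and additive error $\varepsilon W/(1-\lambda)$ for rewards in $[-W,W]$;
3. the mean payoff, with additive error $\varepsilon W$ for rewards in $[-W,W]$.

We assume nothing about hitting times, mixing times or ergodicity. To our knowledge, no subquadratic bound was known for general constant pathwidth, even for constant $\varepsilon$ and probabilities from a fixed finite set.

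*Our Approach.* The difficulty is to find the order of magnitude of each constraint in the linear program (LP) of the MDP. Once these scales are known, an interior-point method finishes in near-linear time.

Finding them by halving the decomposition is too slow, because two calls to each half already cost quadratic time [11, Section 1.2.1]. We instead cut the decomposition into a large constant number $r$ of blocks. Our main technical result is that $O(r^\gamma)$ recursive calls per block determine all scales up to a constant factor. An interior-point call at each node of the recursion keeps the errors under control.

*Closest Related Works.* Dong, Lee and Ye [11] solve LPs of constant treewidth in time $\tilde O(n\log(R_0/(\varepsilon r_0)))$, where $R_0$ and $r_0$ are the outer and inner radii. Gu and Song [15] improve the dependence on the width. For the standard LP of an MDP, $R_0/r_0$ can be $2^{\Omega(n)}$, as a biased random walk on a path shows. The bound is then quadratic, and it grows further when probabilities are small. We use [11] as a subroutine, only on LPs that we have already scaled.

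Small treewidth has also been exploited for qualitative objectives in MDPs [5] and quantitative objectives in non-probabilistic graphs [4]. The work [6] solves stochastic games of constant treewidth in quasi-polynomial time by guessing values on separators.

Several of our ideas have precedents. Ordering vertices by value appears in [14], hierarchies of scales in Markov chains in [13], and collecting solutions of subproblems in [10]. Calling an approximate LP solver only on well-conditioned instances is the theme of [9].

## 2 Preliminaries

### 2.1 Markov Decision Processes

*MDPs.* We use the model of [1]. An MDP is a directed graph on $n$ vertices, each with an outgoing edge. At a *player* vertex the player picks the next edge. At a *probabilistic* vertex the next edge is drawn from a given distribution. A *strategy* fixes one edge at each player vertex.

*Problems.* For each starting vertex, we ask for the maximum over strategies of:

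- the probability of visiting a target set;
- the expectation of $\sum_{i\ge0}\lambda^iR_i$, where $R_i$ is the reward on the $i$-th edge and $0<\lambda<1$;
- the limit of the expected average of the first $j$ rewards as $j\to\infty$.

The hitting probabilities form the least nonnegative function that equals $1$ on the targets and is, at every other vertex, at least its own expectation after each possible move [2].

*Model of Computation.* As in [1, 11], operations on real numbers have unit cost, and "time" counts these operations. The notation $\tilde O$ hides factors polylogarithmic in $n$ and in $\log(1/\varepsilon)$. Hidden constants may depend on the pathwidth and on $\gamma$.

### 2.2 Path Decompositions and Linear Programs

*Pathwidth.* A path decomposition is a sequence of vertex sets, called *bags*, such that every edge lies in some bag and every vertex lies in a nonempty run of consecutive bags. Its width is the largest bag size minus one. The pathwidth of a graph is the least possible width. For constant pathwidth, an optimal decomposition with $O(n)$ bags can be found in linear time [3].

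**Theorem 1 ([11, Theorem 1.1]).** *Consider $\min\{c^\top z: Mz=b,\ \ell\le z\le u\}$, with $q$ variables and $M$ of full row rank. Join two rows if they share a variable, and suppose that we are given a tree decomposition of this graph of width $\tau$. Let $R_0=\|u-\ell\|_2$, and suppose that some solution of $Mz=b$ satisfies $\ell+r_0\le z\le u-r_0$. For $0<\eta\le1/2$, a feasible point with cost within $\eta\|c\|_2R_0$ of the optimum can be found in expected time $\tilde O(q\tau^2\log(R_0/(\eta r_0)))$.*

This is our only use of randomness.

## 3 Algorithms for MDPs with Constant Pathwidth

Section 3.1 defines scales, and Section 3.2 shows that knowing them makes optimization easy. Sections 3.3–3.5 compute them in almost-linear time. Sections 3.6 and 3.7 apply the result to the three objectives.

### 3.1 Drift Systems and Their Scales

A *drift system* on a finite vertex set $V$ is a finite set of constraints on $h:V\to\mathbb R$ of the form
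$$\sum_w p_w\,\big(h(w)-h(v)\big)\le c,\qquad p_w\ge0,\quad c\ge0. \tag{1}$$
Its solution set $H$ is convex, contains $0$, and is invariant under adding constants.

The set $H$ is also closed under *truncation* $h\mapsto\min(h,T)$. If $h(v)\ge T$, the left side of (1) becomes nonpositive. Otherwise, no term increases.

The *scale* of a pair of vertices is
$$U(u,v)=\max_{h\in H}|h(u)-h(v)|.$$
Scales will always be finite, and they satisfy the triangle inequality.

**Lemma 1.** *Let $h\in H$ with $h(y_1)\le\dots\le h(y_q)$, and let $1\ge s_1\ge\dots\ge s_{q-1}\ge0$. Some convex combination of $0$ and the truncations $\min(h,h(y_j))$ has increment $s_j\,(h(y_{j+1})-h(y_j))$ from $y_j$ to $y_{j+1}$, for every $j$.*

*Proof.* Take $\sum_{j<q}(s_j-s_{j+1})\min(h,h(y_{j+1}))$ with $s_q=0$. ∎

**Lemma 2.** *Let $Y\subseteq V$ have $q$ elements.*

*(a) Some $h^*\in H$ satisfies $|h^*(u)-h^*(v)|\ge U(u,v)/q^4$ for all $u,v\in Y$.*

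*(b) There is an $h^\circ\in H$ with the following property. If $Y'\subseteq Y$ and $f:Y'\to\mathbb R$ satisfies $|f(u)-f(v)|\le U(u,v)/(2q^5)$ for all $u,v\in Y'$, then some member of $H$ equals $h^\circ+f$ on $Y'$.*

*Proof.* (a) For each of the $P=\binom q2$ pairs, take a function attaining its scale. Add these functions with independent uniform coefficients from $[0,1/P]$. The sum lies in $H$. Condition on all coefficients but that of a given pair. This pair then fails with probability at most $2P/q^4$. Since $2P^2/q^4<1$, some outcome works for all pairs.

(b) Sort $Y$ by $h^*$, and obtain $h^\circ$ from Lemma 1 with $s_j=1-j/q$. Extend $f$ to $Y$ by $f(u)=\min_{v\in Y'}\big(f(v)+U(u,v)/(2q^5)\big)$, which preserves the hypothesis on $f$. Each increment of $f$ is, in absolute value, at most $1/(2q)$ times that of $h^*$. Adding $f$ therefore changes each $s_j$ by at most $1/(2q)$. The new factors are still non-increasing and in $[0,1]$, so Lemma 1 applies again. ∎

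*Instances.* Fix a constant $k$, a number $\Lambda>0$ and a vertex $\bot$. An *instance of length $n$* is a drift system with bags $X_1,\dots,X_{n+1}$ such that:

- $X_1,\dots,X_n$ have size at most $k$ and contain $\bot$, and each of their vertices occurs in a consecutive run of them.
- The *closing bag* $X_{n+1}$ has size at most $3k$. It consists of $X_1\cup X_n$ and possibly vertices that occur nowhere else.
- Each constraint is assigned to a bag containing its vertices, with $O(1)$ constraints per bag.
- For $i\le n$, the bag $X_i$ carries the constraints $|h(v)-h(\bot)|\le\Lambda$ for all $v\in X_i$.
- The remaining vertices satisfy $U(v,\bot)\le4k\Lambda$.

Adding $X_1$ to every bag gives a path decomposition of the whole instance.

An *$E$-estimate* gives a number $\hat U(u,v)$ with $U(u,v)/E\le\hat U(u,v)\le E\cdot U(u,v)$ for all $u,v$ that lie in a common bag $X_i$.

### 3.2 Optimizing when the Scales are Known

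**Lemma 3.** *Suppose we are given an instance of length $n$, an $E$-estimate, vertices $y,y'$ in a common bag, and $0<\varepsilon\le1/2$. In expected time $\tilde O(n\log(E/\varepsilon))$, we can find an $h\in H$ for which $h(y')-h(y)$ is within $\varepsilon U(y,y')$ of its maximum over $H$.*

*Proof.* If $\hat U(y,y')=0$, return $0$. Otherwise, identify every two vertices whose estimate is $0$. They have equal values throughout $H$, and identifying them preserves the decomposition.

For a constraint (1), let $S=c+\sum_wp_w\hat U(v,w)$. Constraints with $S=0$ have become trivial, and we drop them. The slack of every other constraint is at most $ES$ on $H$.

Apply Lemma 2(b) with $Y=V$, so that $q=O(n)$. Taking $f=U(v,\cdot)/(2q^5)$ shows that (1) has slack at least $\sum_wp_wU(v,w)/(2q^5)$ at $h^\circ$. Hence, at the single point $h^\circ/2$, every constraint has slack at least $S/(4q^5E)$.

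Fix $h(\bot)=0$ and write an LP with these variables:

- one copy of $h(v)/(8k\Lambda)\in[-1,1]$ for each set $X_i\cup X_1$ containing $v\ne\bot$;
- for each constraint, its slack divided by $S$, in $[0,2E]$;
- the objective variable $(h(y')-h(y))/\hat U(y,y')\in[-2E,2E]$.

The equations identify consecutive copies and define the other variables. Each equation introduces a new variable, so the matrix has full row rank. Rows that share a variable belong to equal or adjacent bags, so $\tau=O(1)$.

The point $h^\circ/2$, shifted to vanish at $\bot$, shows that $R_0/r_0\le(nE)^{O(1)}$. Now apply Theorem 1 with $\eta=\varepsilon/(ER_0)$. ∎

### 3.3 Learning Scales from Queries to Blocks

*Blocks and Columns.* Fix an instance and a large constant $r$. Cut $X_1,\dots,X_n$ into $r-1$ *blocks* of nearly equal length, each beginning with the last bag of the previous one. The closing bag is block $r$.

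For $0<x<r$, the *column* $B_x$ is the union of $X_1$ and the last bag of block $x$. We also let $B_0=B_r=\{\bot\}$. Each column has at most $2k$ vertices. The *terminals* of block $i$ are $T_i=B_{i-1}\cup B_i$, and $|T_i|\le3k$.

The *window* $[a,b]$ is the drift system formed by the constraints of blocks $a+1,\dots,b$, on the vertices of these blocks and their terminals. It meets the blocks on its left only in $B_a$, and those on its right only in $B_b$.

We write $\alpha\lesssim\beta$ if $\alpha\le C\beta$ for a constant $C$ depending only on $k,r,\gamma$. We write $\alpha\asymp\beta$ if this holds in both directions.

**Lemma 4.** *Let $M\ge1$. Suppose that a solution $h$ of the window $[a,b]$ satisfies $|h(u)-h(v)|\le M\,U(u,v)$ whenever $u,v\in B_a$ or $u,v\in B_b$. Then $|h(u)-h(v)|\le C_1M\,U(u,v)$ throughout the window, where $C_1=8(3k)^5$.*

*Proof.* Take $h^\circ$ from Lemma 2(b) for $Y=B_a\cup B_b$, and let $\eta=2/C_1$. By convexity, $G=h^\circ+\eta(h/M-h^\circ)$ solves the window.

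By Lemma 2(b), one member of $H$ agrees with $G$ on $B_a$, and another agrees with it on $B_b$. Using the first on the left and the second on the right extends $G$ to a member of $H$. The bound follows from $\eta h/M=G-(1-\eta)h^\circ$. ∎

*The Reference Order.* The following objects are used only in the analysis. Let $Y$ be the union of all columns and $N=|Y|$, a constant. Take $h^*$ from Lemma 2(a), and sort $Y$ by $h^*$ as $v_1\prec\dots\prec v_N$, breaking ties arbitrarily. We call $i$ the *rank* of $v_i$. For $i<j$, put
$$g_e=h^*(v_{e+1})-h^*(v_e),\qquad \Delta(v_i,v_j)=\sum_{i\le e<j}g_e.$$
Then $\Delta\le U\le N^4\Delta$ and $\Delta\le2\Lambda$.

Let $\Gamma=2C_1N^5$. The positive $g_e$ have fewer than $N^2$ ratios. So there is an $A\in\{1,\Gamma,\dots,\Gamma^{N^2}\}$ such that no ratio lies in $(A,A\Gamma]$.

*Events.* We view the indices $e$ as times. The *event* of a pair is the first time at which a summand of nearly maximal size appears:
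$$\mathrm{ev}(v_i,v_j)=\min\Big\{e: i\le e<j,\ \ A\,g_e\ge\max_{i\le e'<j}g_{e'}\Big\}.$$
By the choice of $A$,
$$\Delta(v_i,v_j)\asymp g_{\mathrm{ev}(v_i,v_j)},\qquad g_e\le\frac{\Delta(v_i,v_j)}{A\Gamma}\quad\text{for } i\le e<\mathrm{ev}(v_i,v_j). \tag{2}$$

A *gap* of a set $Z\subseteq Y$ is a pair of $\prec$-consecutive elements of $Z$. The *events of a column* are the events of its gaps. There are fewer than $2k$ of them.

*Hints.* A *hint* for a column is a linear order on it, with a *cap* in $[0,2\Lambda]$ for every two consecutive vertices. A function *obeys* the hint if it is non-decreasing in this order and no increment exceeds its cap. These are drift constraints.

A hint is *$t$-correct* if its order is $\prec$, every gap has cap $\gtrsim\Delta$, and every gap with event less than $t$ has cap $\lesssim\Delta$. A $t$-correct hint is $t'$-correct for all $t'\le t$. The hints for $B_0$ and $B_r$ are $t$-correct for all $t$.

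The next lemma says that scales with early events can be found without knowing the later ones.

**Lemma 5.** *Let $B_a\cup B_b\subseteq Z\subseteq B_a\cup\dots\cup B_b$. Let $h$ solve the window $[a,b]$, be non-decreasing along $\prec$ on $Z$, and obey $t$-correct hints for $B_a$ and $B_b$. Then every gap $(y,y')$ of $Z$ with $\mathrm{ev}(y,y')<t$ satisfies $h(y')-h(y)\lesssim\Delta(y,y')$.*

*Proof.* Let $h'=\min(h,h(y'))$, which also solves the window. Every gap $(w,w')$ of $B_a$ or $B_b$ is of at least one of three kinds.

1. $w\succeq y'$. Then $h'(w')-h'(w)=0$.
2. $\mathrm{ev}(w,w')<t$. Then $h'(w')-h'(w)\lesssim\Delta(w,w')$ by the cap.
3. $w\preceq y$ and $\mathrm{ev}(w,w')\ge t$.

Consider the third kind. Here $\mathrm{ev}(w,w')$ exceeds $\mathrm{ev}(y,y')$, and hence the rank of $w$. So $\Delta(w,w')>0$. By (2), the summands of $\Delta(w,y')$ up to time $\mathrm{ev}(y,y')$ are at most $\Delta(w,w')/(A\Gamma)$. The later summands are at most $A\,g_{\mathrm{ev}(y,y')}$. Therefore
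$$\Delta(w,y')\le N\Delta(w,w')/\Gamma.$$

Let $M\ge1$ be least such that $h'(w')-h'(w)\le M\Delta(w,w')$ for all gaps of the two columns. It is finite by the above. Summing over consecutive gaps gives the hypothesis of Lemma 4. So a gap of the third kind satisfies
$$h'(w')-h'(w)\le h'(y')-h'(w)\le C_1MN^4\Delta(w,y')\le\tfrac12M\Delta(w,w').$$
Hence either $M=1$ or $M$ is attained by a gap of the second kind. In both cases $M\lesssim1$, and Lemma 4 gives the claim. ∎

The algorithm has two basic operations. Both use a set of functions stored for each block, which is initially empty.

*Query.* The input is a block $i$ and hints for its two columns. For every linear order on $T_i$, we consider the solutions of the block that obey the hints and are non-decreasing in this order. We find one such solution $p$ in which every increment between consecutive terminals is at least a $1/(6k)$ fraction of its largest possible value. We store the restriction of $p$ to $T_i$. Section 3.5 implements this operation.

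Let $K_i$ be the convex hull of $0$ and all truncations $\min(p,p(z))$, for stored $p$ and $z\in T_i$, closed under adding constants. A function on the columns of a window is *known* if its restriction to $T_i$ lies in $K_i$ for every block $i$ of the window. Every known function extends to a solution of the window, whatever hints have been used.

*Guess.* The input is $a<x<b$ and hints for $B_a$ and $B_b$. For every linear order on $Z=B_a\cup B_x\cup B_b$, we consider the known functions on $[a,b]$ that obey the hints and are non-decreasing on $Z$ in this order. We compute the maximum of each increment between consecutive elements of $Z$, and lower it to $2\Lambda$ if it is larger. We then list all hints for $B_x$ that have the induced order and whose caps are among these numbers and $2\Lambda$.

Guess solves only LPs of constant size. The length of its list is bounded in terms of $k$ alone.

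*Readiness.* Let $h_{t,\theta}:Y\to\mathbb R$ have increment $\theta^eg_e$ from $v_e$ to $v_{e+1}$ if $e\le t$, and increment $0$ otherwise. Block $i$ is *ready at $t$* if, for some $\theta_0\gtrsim1$, the set $K_i$ contains the restriction of $h_{t',\theta}$ for all $t'\le t$ and $0<\theta\le\theta_0$.

A window is ready at $t$ if all its blocks are. Every block is ready at $0$, and readiness is never lost.

**Lemma 6.** *A Query with $t$-correct hints makes the block ready at $t$.*

*Proof.* Let $p$ be stored for the order $\prec$. Let $i_1<i_2<\cdots$ be the ranks of the terminals, and fix $t'\le t$. Write $p_l,\Delta_l,d_l$ for the increments of $p,h^*,h_{t',\theta}$ across the $l$-th gap of the terminals.

A small constant multiple of $h^*$ obeys the hints, so $p_l\gtrsim\Delta_l$. In particular, $p_l=0$ implies $d_l=0$, and we may ignore such gaps. For the others, put $s_l=d_l/p_l$. Then
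$$s_l\lesssim\theta^{\,i_l},\qquad\text{and}\qquad s_l=0\ \text{ if } i_l>t'.$$

Now let $l<l'$ with $s_{l'}>0$. Then $i_{l+1}\le i_{l'}\le t'$, so the event of gap $l$ is less than $t$. Lemma 5 gives $p_l\lesssim\Delta_l$. Hence
$$s_l\gtrsim\theta^{\,i_{l+1}-1},\qquad\text{whereas}\qquad s_{l'}\lesssim\theta^{\,i_{l+1}}.$$
For $\theta$ below a suitable constant, the $s_l$ are therefore non-increasing and at most $1$. Lemma 1 completes the proof. ∎

**Lemma 7.** *Suppose that $[a,b]$ is ready at $\tau$ and Guess receives $(\tau+1)$-correct hints. Then its list contains a $(\tau+1)$-correct hint for $B_x$. This hint is $t$-correct whenever $B_x$ has no event in the open interval $(\tau,t)$.*

*Proof.* Consider the order $\prec$ on $Z$. Let $(w,w')$ be a gap of $B_x$ with event $e\le\tau$. Let $(y,y')$ be the gap of $Z$ containing the summand $g_e$. It lies inside $(w,w')$, so $\mathrm{ev}(y,y')\le e$. By Lemma 5, the maximum computed for $(y,y')$ is $\lesssim\Delta(y,y')\le\Delta(w,w')$.

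Conversely, for a small constant $\theta$, the function $h_{\tau,\theta}$ is known, is non-decreasing, and obeys the hints. So this maximum is at least $\theta^eg_e\gtrsim\Delta(w,w')$.

Use these maxima as caps, and use $2\Lambda$ for gaps with later events. The last claim follows from the definition of correctness. ∎

Each use of Lemma 6 or 7 worsens the hidden constants. The schedule below has a number of steps bounded in terms of $k,r,\gamma$, so they remain constants.

### 3.4 Scheduling the Queries

We now make all blocks ready at $N$ with $O(r^\gamma)$ queries per block. The event times are unknown to the algorithm, so one schedule must work for all of them. We use only Lemmas 6 and 7 and the bound of $2k$ events per column. In this section, the constants in $O(\cdot)$ do not depend on $r$.

*Strips and Procedures.* A *strip* is a sequence of columns $x_0<\dots<x_q$. Its *parts* are the windows $[x_{i-1},x_i]$, and its *interior columns* are $x_1,\dots,x_{q-1}$.

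A *procedure* for a window takes hints for the two end columns. It is *reliable up to $t$* if, from now on, every call with $t'$-correct hints, for any $t'\le t$, leaves the window ready at $t'$. By Lemma 6, Query is reliable up to $N$. The empty procedure is reliable up to $t$ on a window that is ready at $t$. Calls with wrong hints do no harm, since they only enlarge the sets $K_i$.

We build procedures for a strip from procedures for its parts. The *load* is the largest number of calls made to a single part.

**Lemma 8.** *A strip with $q$ parts has a procedure Rounds of load $O(q)$ that is reliable up to $t$ whenever the procedures of its parts are.*

*Proof.* A *round* runs Guess for each interior column, using the hints for $x_0$ and $x_q$. It then calls each part with all pairs of listed hints for its ends. Rounds performs $2kq$ rounds.

Suppose that the given hints are $t'$-correct for some $t'\le t$, and that the window is ready at $\tau<t'$. Let $\tau'$ be the first event of an interior column in $(\tau,t')$, or $t'$ if there is none. By Lemma 7, each list contains a $\tau'$-correct hint. So the round makes the window ready at $\tau'$. The interior columns have fewer than $2kq$ events in total. ∎

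Used alone, Rounds would give roughly quadratic running time. We improve its load by induction on the number of events per column.

**Lemma 9.** *For every integer $c\ge0$ and every $\gamma>0$, a strip with $q$ parts has a procedure $S_c$ of load $O(q^\gamma)$ with the following property. Suppose that, for some $t_0$ and $t$:*

- *the procedures of the parts are reliable up to $t$;*
- *the window is ready at $t_0$;*
- *every interior column has at most $c$ events in $(t_0,t)$.*

*Then $S_c$ is reliable up to $t$.*

*Proof.* The hypotheses remain true at later moments and when $t$ is decreased. The same holds for the conditions introduced below. So it suffices to treat calls with $t$-correct hints, where $t>t_0$.

For $c=0$, one round suffices. Let $c\ge1$, and take $S_{c-1}$ with load $O(q^\delta)$, where $\delta=\gamma/2$.

Call a strip *rising* if there are times $e_1\le\dots\le e_q\le t$ such that part $i$ is ready at $e_i$, and each interior column $x_i$ has at most $c-1$ events in $(e_{i+1},t)$. The mirror image of a rising strip is *falling*. A strip is *peaked* if it is a rising strip followed by a falling strip, either of which may be empty. All three properties pass to runs of consecutive parts.

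We first handle rising and peaked strips, assuming that the procedures of their parts are reliable up to $t$. We then reduce the general case to peaked strips.

*Step 1: Rising strips.* If $q=1$, the procedure Rise calls the only part. Otherwise, it divides the parts into at most $\rho$ consecutive groups of size at most $\lceil q/\rho\rceil$, for a constant $\rho$. For each group $G$, from left to right, it runs Rounds on the strip with these parts, omitting any that is empty:

1. everything to the left of $G$, with procedure $S_{c-1}$;
2. the group $G$, with procedure Rise;
3. everything to the right of $G$, with the empty procedure.

Let $\tau$ be the time $e_i$ of the first part of $G$. Let $\tau'$ be the corresponding time for the next group, or $t$ if $G$ is last. We claim that the whole window is ready at $\tau$ before the turn of $G$, and at $\tau'$ after it. The first assertion holds for the first group, since $e_1$ is the least $e_i$.

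Assume it holds for $G$. The interior columns of the left strip have at most $c-1$ events in $(\tau,t)$, so $S_{c-1}$ is reliable up to $t$ there. Rise is reliable up to $t$ on $G$, by induction on $q$. The right strip is already ready at $\tau'$. By Lemma 8, the window becomes ready at $\tau'$, which proves the claim.

The load $L(q)$ satisfies
$$L(q)\le C\,L(\lceil q/\rho\rceil)+O(\rho\,q^\delta), \tag{3}$$
where $C$ is the load of Rounds on three parts and depends only on $k$. Choosing $\rho$ with $\rho^\delta>C$ gives $L(q)=O(q^\delta)$. The procedure Fall is symmetric.

*Step 2: Peaked strips.* The procedure Peak uses the same base case and the same groups. For each group $G$, it runs Rounds with Rise on the left of $G$, Peak on $G$, and Fall on the right of $G$.

For some $G$, the left strip is rising, $G$ is peaked, and the right strip is falling. By induction and Lemma 8, the turn of this group makes the window ready at $t$. The load again satisfies (3), so it is $O(q^\delta)$.

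*Step 3: Arbitrary strips.* Since $\delta<\gamma$, there is a constant $\mu\ge2$ such that Peak has load at most $\mu^\gamma$ on every strip with at most $\mu$ parts.

Call the parts *level-$0$ windows*. Form level-$j$ windows by joining $\mu$ consecutive level-$(j-1)$ windows, called their *children*. The last window of a level may have fewer children. At level $s=\max(1,\lceil\log_\mu q\rceil)$ a single window remains. The *marked columns* of a window are the ends of its children.

Let $P_0$ be the given procedure of a part. For a level-$j$ window, let $P_j$ be Peak on its children, each with procedure $P_{j-1}$. Then $P_j$ calls each original part at most $\mu^{\gamma j}$ times.

The procedure $S_c$ does the following:

1. Run Guess once for each interior column and keep the lists. The lists of $x_0$ and $x_q$ consist of the given hints.
2. For $j=1,\dots,s$, perform *stage $j$*. Consider every level-$j$ window, every two of its marked columns $a<b$, and every pair of listed hints for them. Run Rounds on the children between $a$ and $b$, each with procedure $P_{j-1}$.

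Since $\mu$ is a constant, the load is $\sum_{j\le s}O(\mu^{\gamma(j-1)})=O(q^\gamma)$.

For correctness, let $\varphi(x)$ be the first event of an interior column $x$ in $(t_0,t)$, or $t$ if there is none. Put $\varphi(x_0)=\varphi(x_q)=t$. By Lemma 7, the list of each column $x$ contains a $\varphi(x)$-correct hint.

We show by induction that, after stage $j$, the procedure $P_j$ is reliable up to $t$ on every level-$j$ window. For $j=0$ this is a hypothesis. For $j\ge1$, the induction hypothesis and Lemma 8 show that stage $j$ makes
$$[a,b]\ \text{ ready at }\ \min(\varphi(a),\varphi(b)) \tag{4}$$
for all marked columns $a<b$ of a level-$j$ window.

Let $z$ be a marked column of this window that maximizes $\varphi$. If the $i$-th child lies to the left of $z$, let $e_i$ be the maximum of $\varphi$ over the marked columns up to its left end. These times are non-decreasing. By (4) with $b=z$, child $i$ is ready at $e_i$.

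If children $i$ and $i+1$ both lie to the left of $z$, the column $x$ between them has $\varphi(x)\le e_{i+1}$. So it has at most $c-1$ events in $(e_{i+1},t)$.

Thus the children to the left of $z$ form a rising strip. Symmetrically, those to its right form a falling strip. By Step 2, $P_j$ is reliable up to $t$.

Finally, (4) at stage $s$, with $a=x_0$ and $b=x_q$, says that the whole window is ready at $t$. ∎

### 3.5 Computing Scales in Constant Pathwidth

We now describe a recursive algorithm Scales, which returns an estimate for an instance. Instances of length below a suitable constant are solved directly. For longer ones, it does the following:

1. Run $S_{2k}$ on the strip $0<1<\dots<r$, with Query as the procedure of each block.
2. For every two vertices $u,v$ of a column, compute the maximum $D(u,v)$ of $|h(u)-h(v)|$ over the known functions on $[0,r]$.
3. To each block, add the constraints $|h(u)-h(v)|\le D(u,v)$ within each of its two columns. Estimate the scales of this system recursively, and return these estimates for the bags of the block.

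*Recursive Calls.* For $i<r$, block $i$ with the extra constraints of a Query or of Step 3 is again an instance, with closing bag $T_i$. Indeed, $T_i$ contains the first and last bag of the block, and its other vertices occur nowhere in the block. The extra constraints keep these vertices within $4k\Lambda$ of $\bot$. In particular, the width does not grow during the recursion. Block $r$ has constant size and is handled directly.

To implement Query for a given order, we call Scales on the resulting instance. We then apply Lemma 3 with $\varepsilon=1/2$ to every two consecutive terminals. Their increment is nonnegative in all solutions, so its maximum equals its scale, and we obtain at least half of it. The average of these fewer than $3k$ solutions is the required $p$.

**Theorem 2.** *For all constants $k$ and $\gamma>0$, an $n^{O(1)}$-estimate for an instance of length $n$ can be computed in expected time $O(n^{1+\gamma})$.*

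*Proof.* Apply Lemma 9 with $t_0=0$ and $t=N$. After Step 1, all blocks are ready at $N$. So $h_{N,\theta}$ is known for a constant $\theta$, which gives $D\gtrsim U$. Known functions extend to solutions, which gives $D\le U$.

Let $U'$ denote the scales of a system in Step 3. Since $D\le U$, Lemma 4 gives $U'\lesssim U$. Since $D\gtrsim U$, a small constant multiple of any $h\in H$ solves this system, so $U'\gtrsim U$.

Each level of the recursion thus multiplies the error of the estimate by a constant. This constant is the same at all levels, because every Query has the fixed accuracy $1/(6k)$. The depth is $O(\log n)$, so the total error is $n^{O(1)}$. In particular, each use of Lemma 3 takes time $\tilde O(n)$.

Step 1 makes $O(r^{1+\gamma})$ queries, each with at most $(3k)!$ recursive calls. The expected running time therefore satisfies
$$T(n)\le C'r^{1+\gamma}\;T\!\Big(\frac n{r-1}+2\Big)+\tilde O(n),$$
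where $C'$ depends only on $k$ and $\gamma$. For a large enough constant $r$, this gives $T(n)=O(n^{1+2\gamma})$. Replacing $\gamma$ by $\gamma/2$ proves the theorem. ∎

### 3.6 Computing Hitting Probabilities in Constant Pathwidth

*Normal Form.* Add two absorbing vertices $\top,\bot$ to every bag, and let each target move to $\top$. An *action* is an edge of a player vertex or the distribution of a probabilistic vertex. We want each action to lie, together with its vertex, in a single bag.

Duplicate bags so that each edge has its own. Let a probabilistic vertex $v$ have successors $w_1,\dots,w_d$, in the order of these bags, with positive probabilities $p_1,\dots,p_d$. Let $v$ move to a new vertex $u_1$. Let $u_i$ move to $w_i$ with probability $p_i/(p_i+\dots+p_d)$, and to $u_{i+1}$ otherwise.

Place $u_1$ in the bag of the first edge. For $i>1$, place $u_i$ in all bags from that of edge $i-1$ to that of edge $i$. All these bags contain $v$, so bag sizes at most triple. We now have $O(n)$ bags of constant size $k$, with $O(1)$ actions in each. Hitting probabilities are unchanged.

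*One Vertex.* Let $\pi(v)$ be the hitting probability of $v$, and fix a vertex $s$. A graph search decides whether $\pi(s)=0$. If not, let $1/\Lambda$ be the product of all positive transition probabilities. Following a simple path to $\top$ shows that $\pi(s)\ge1/\Lambda$.

Consider the drift system
$$\sum_wp_w\big(h(w)-h(v)\big)\le0\quad\text{for each action $p$ of each vertex $v$},$$
$$0\le h(v)-h(\bot)\le\Lambda\quad\text{for each $v$},\qquad\qquad h(s)-h(\bot)\le1.$$
It is an instance, whose closing bag is the union of the first and last bags.

Normalize $h(\bot)=0$. If $h(\top)>0$, the least-function characterization gives $h/h(\top)\ge\pi$, so $h(\top)\le1/\pi(s)$. The function $\pi/\pi(s)$ is a solution attaining this bound. Hence
$$\max_{h\in H}\big(h(\top)-h(\bot)\big)=U(\bot,\top)=1/\pi(s).$$
Theorem 2 and Lemma 3 therefore yield a number between $\pi(s)$ and $(1+\eta)\pi(s)$, which we may assume is at most $1$. The expected time is $O(n^{1+\gamma})+\tilde O(n\log(1/\eta))$.

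*All Vertices.* Compute such an approximation for every vertex of the middle bag other than $\top$ and $\bot$. Replace the actions of each of these vertices by a single action, which moves to $\top$ with the computed probability and to $\bot$ otherwise. The two halves of the decomposition are now independent, and we recurse on both. Pieces of constant size are solved directly.

With exact values, this replacement would preserve all hitting probabilities. Indeed, $\pi$ satisfies the new inequalities, so the new values $\pi'$ are at most $\pi$. They equal $\pi$ on the middle bag, so they also satisfy the old inequalities, and $\pi'\ge\pi$.

Using approximations instead increases every value by a factor of at most $1+\eta$. The recursion has depth $O(\log n)$, so $\eta=\varepsilon/O(\log n)$ suffices. Summing the running times over the recursion gives our main result.

**Theorem 3.** *Fix a bound on the pathwidth and a constant $\gamma>0$. Given an MDP with $n$ vertices, a target set and $0<\varepsilon\le1/2$, the hitting probabilities of all vertices can be computed with relative error $\varepsilon$, using an expected number of $O(n^{1+\gamma})+\tilde O(n\log(1/\varepsilon))$ unit-cost real operations.*

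### 3.7 Computing Discounted Sums and Mean Payoffs in Constant Pathwidth

We may assume that the rewards lie in $[0,1]$. Nonnegative rewards need only be scaled, and rewards in $[-W,W]$ are mapped to $(R+W)/(2W)$.

*Discounted Sums.* Subdivide each edge $(v,w)$ by a probabilistic vertex. It continues to $w$ with probability $\lambda$, moves to a new target $\top$ with probability $(1-\lambda)R(v,w)$, and otherwise moves to a new sink $\bot$. The pathwidth grows by at most $3$.

Under every strategy, the probability of hitting $\top$ is $1-\lambda$ times the expected discounted sum. So Theorem 3 applies, and its running time does not depend on $\lambda$.

*Mean Payoffs.* Because of this independence, we can take $\lambda$ extremely close to $1$. Let $p_{\min}$ be the least positive transition probability, or $1$ if there is none. Put $Q=n\,p_{\min}^{-n}$.

Fix a strategy, with transition matrix $P$, expected one-step rewards $f$ and mean payoffs $g$. Choose one vertex in each bottom strongly connected component. From any start, the expected time to reach a chosen vertex is at most $Q$. Let $b(v)$ be the expected sum of $f-g$ before that time, so that $\|b\|_\infty\le Q$.

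We have $f-g=(I-P)b$. At the chosen vertices, this holds because $f-g$ has expected sum zero over a return cycle. Elsewhere it follows from the definition of $b$. Since $Pg=g$, the discounted values $y=(I-\lambda P)^{-1}f$ satisfy
$$y=\frac g{1-\lambda}+b-(1-\lambda)(I-\lambda P)^{-1}Pb.$$
Hence $\|(1-\lambda)y-g\|_\infty\le2(1-\lambda)Q$.

This bound holds for every strategy, and so also for the maxima over strategies. It suffices to take $1-\lambda=\varepsilon/(4Q)$ and to compute the discounted values with relative error $\varepsilon/2$.

**Theorem 4.** *Fix a bound on the pathwidth and a constant $\gamma>0$. Given an MDP with $n$ vertices, rewards in $[-W,W]$ and $0<\varepsilon\le1/2$, an expected number of $O(n^{1+\gamma})+\tilde O(n\log(1/\varepsilon))$ unit-cost real operations suffices to compute, at all vertices:*

1. *the discounted sums for any given $\lambda\in(0,1)$, with additive error $\varepsilon W/(1-\lambda)$, or with relative error $\varepsilon$ if the rewards are nonnegative;*
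2. *the mean payoffs, with additive error $\varepsilon W$.*

*Remark.* These theorems concern approximate values. We do not claim the same bounds for exact values, optimal strategies or bit complexity. The hidden constants are very large, and we report no experiments. The schedule of Section 3.4 relies on the linear arrangement of the blocks, so the corresponding question for constant treewidth remains open.
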